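# Which route choice models keep a nested monotone traffic equilibrium unique?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nested monotonicity guarantees a unique deterministic equilibrium in a multimodal traffic network. We ask whether it does the same for stochastic equilibrium. Suppose that the property persists when tolls are added and route flows are frozen. Then a smooth random utility model guarantees uniqueness if and only if the cross derivatives of its choice probabilities have a product form. Otherwise, two classes and affine costs suffice for three equilibria. On four or more routes, no nondegenerate probit model has this form, and logit is the only model that has it among those with i.i.d. errors of bounded, positive, continuous density. For affine costs and acyclic networks with one origin-destination pair per class, we also determine the networks on which persistence under tolls alone suffices for logit. A linearly convergent algorithm accompanies the positive results.

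**Key-words:** multimodal traffic assignment, nested monotonicity, stochastic user equilibrium, logit, probit

## 1 Introduction

When several classes of vehicles share a network, the travel cost operator is rarely monotone. Wynter (2001) and Marcotte and Wynter (2004) observed that it may nevertheless be *nested monotone* in the sense of Cohen and Chaplais (1988). For cars and buses, this means that car costs are strongly monotone in car flows, and that bus costs are strongly monotone once the reaction of the cars has been substituted into them. The equilibrium is then unique and can be computed class by class.

These results concern drivers who perceive costs exactly. Many applications use instead the stochastic user equilibrium of Daganzo and Sheffi (1977). For monotone costs, this equilibrium is unique whichever smooth random utility model is chosen (see Cantarella 1997, and Hofbauer and Sandholm 2007). Daganzo (1983) obtained uniqueness for a special multiclass cost structure. Konishi (2004), Milchtaich (2005) and Cianfanelli and Como (2019) studied uniqueness or stability on particular networks, with costs depending on total flow.

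It is natural to ask whether nested monotonicity can replace monotonicity in the stochastic problem. To our knowledge, this has not been examined. The usual argument does not apply, since perception errors change the reaction of the cars, and hence the operator that was assumed to be monotone.

We show that the answer depends on the distribution of the errors. Call a cost operator *hereditary* if it remains nested monotone, with a fixed modulus, when tolls are added and some route flows are frozen. Call a choice model *factorable* if the drivers leaving a route divide between two other routes in a ratio that does not depend on the route they leave. The results are as follows.

* With hereditary costs and factorable models, the stochastic equilibrium is unique, for any network and any number of classes (Theorem 4.3).
* Every smooth model that is not factorable has at least three equilibria in some hereditary problem with two classes and affine costs (Theorem 5.3). On four or more routes, this covers all nondegenerate probit models, and all non-logit models with i.i.d. errors of bounded, positive, continuous density (Theorem 5.4).
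* Suppose that costs are affine and that each class uses logit on a two-terminal acyclic network. Then the requirement on frozen flows can be dropped exactly for series compositions of networks with linearly independent routes (Theorem 6.1).

The main tool expresses a stochastic reaction, to first order, as an average of deterministic reactions. Determinantal averages of this kind are known for least squares (Ben-Tal and Teboulle 1990) and regularized inverses (Mutný, Dereziński and Krause 2020). The underlying expansion is also used for $P_0$ complementarity problems (Kojima et al. 1991). Yellott (1977) characterized logit among i.i.d. models by Luce's axiom, which is stronger than factorability. The networks of Theorem 6.1 are a directed analogue of those of Acemoglu et al. (2018).

Section 2 presents the model and an example. Section 3 introduces the assumptions on the costs. Sections 4 and 5 prove the two halves of the characterization, and section 6 examines the role of frozen flows. Section 7 gives an algorithm, and section 8 concludes.

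## 2 Difficulties with stochastic route choice

There are $K$ classes, each divided into groups, for instance by origin-destination pair. Group $w$ has demand $d_w>0$ and a finite route set $R_w$. Arc flows are written $x=(x_1,\dots,x_K)$, with one block per class.

Let $\delta_r$ be the arc incidence vector of route $r$, placed in the block of its class. These vectors are the columns of a matrix $\Delta$, and those of group $w$ form $\Delta_w$. Feasible route flows form a product of simplices $F$, and
$$X=\Delta F=X_1\times\dots\times X_K.$$
The cost operator $t=(t_1,\dots,t_K)$ is $C^1$ on a neighborhood of $X$.

**DEFINITION 2.1** [Choice model] *A choice model on $n$ routes is a $C^1$ map $p$ from route costs $u\in\mathbb R^n$ to positive probability vectors, such that*
$$\lambda_{rs}(u):=\partial p_r/\partial u_s=\partial p_s/\partial u_r>0\qquad(r\ne s).$$

These are the standard properties of smooth additive random utility models with full support. The matrix $\Lambda=-\nabla p$ is the Laplacian with weights $\lambda_{rs}$. It is positive semidefinite, and its range is the space of vectors with zero sum.

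**DEFINITION 2.2** [Stochastic equilibrium] *Given a choice model $p_w$ for each group, let*
$$\Phi(v)=\sum_w d_w\Delta_w\,p_w(\Delta_w^Tv).$$
*A stochastic equilibrium is a point $x\in X$ such that $x=\Phi(t(x))$.*

One exists by Brouwer's theorem. The matrix
$$\Gamma=-\nabla\Phi=\sum_w d_w\Delta_w\Lambda_w\Delta_w^T$$
is positive semidefinite and block diagonal by class. In particular, each $-\Phi_k$ is monotone.

Consider now one unit of cars on four parallel roads, and one unit of buses choosing between two lines. The first line runs along roads 1 and 3, and the second along roads 2 and 4. With $x_i$ cars and $y_i$ buses on road $i$, let
$$
\begin{aligned}
t_i^c&=10x_i+y_i, & t_i^b&=9x_i+y_i, && i=1,2,\\
t_i^c&=x_i+y_i+9/4, & t_i^b&=1, && i=3,4.
\end{aligned}
$$
Let $y$ be the flow on the first line. Let $D(y)$ be the cost of that line minus the cost of the second, after the cars have reacted.

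If the cars choose deterministically, $D$ has slope at least $2-9/5=1/5$, whatever tolls are added (see Lemmas 5.1 and 5.2). The operator is therefore nested monotone.

Suppose instead that the cars follow a nested logit model with nests $\{1,4\}$ and $\{2,3\}$, with dispersion parameter 1 between nests and 4 within them. At $y=1/2$ they split equally. Linearizing their equilibrium condition gives $dx/dy=-(\alpha,-\alpha,\alpha',-\alpha')$, where
$$25\alpha-3\alpha'=2,\qquad -3\alpha+7\alpha'=2.$$
Hence $\alpha=10/83$, and
$$D'(1/2)=2-18\alpha=-14/83<0.$$

If the buses follow logit with parameter $\theta\ge24$, the function $y-(1+e^{\theta D(y)})^{-1}$ vanishes with negative slope at $1/2$. It is negative at 0 and positive at 1. Thus there are at least three stochastic equilibria.

## 3 A hereditary form of nested monotonicity

We write $x_{<k}=(x_1,\dots,x_{k-1})$, and similarly for other ranges of classes.

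**DEFINITION 3.1** [Cohen and Chaplais 1988] *The operator $t$ is nested monotone on $X$ with modulus $\mu>0$ if, for $k=1,\dots,K$ and every $x_{>k}$, the map*
$$x_k\mapsto t_k\big(x^*_{<k}(x_{\ge k}),x_{\ge k}\big)$$
*is strongly monotone on $X_k$ with modulus $\mu$. Here $x^*_{<k}$ is the deterministic equilibrium of the classes below $k$, which is unique by the preceding conditions.*

A *selection* $S$ consists of a nonempty subset $S_w\subset R_w$ for each group. For $\bar f\in F$, put
$$
\begin{aligned}
X(S,\bar f)&=\{\Delta f: f\in F,\ f_r=\bar f_r\text{ for }r\notin S\},\\
L(S)&=\operatorname{span}\{\delta_r-\delta_s: r,s\in S_w\text{ for some }w\}.
\end{aligned}
$$
Both sets are products over the classes.

**DEFINITION 3.2** *The operator $t$ is* toll-proof *if $t+\beta$ is nested monotone on $X$ for every constant vector $\beta$. It is* hereditary *if every $t+\beta$ is nested monotone on every $X(S,\bar f)$, with a common modulus.*

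Some requirement on tolls is unavoidable. A large toll can confine deterministic cars to one route, and nested monotonicity then says nothing about their reaction.

For a square matrix $N$ and a subspace $L$ with basis matrix $Z$, write
$$N^L=Z(Z^TNZ)^{-1}Z^T$$
whenever the inverse exists. This does not depend on the basis, and $N^{\{0\}}=0$.

**DEFINITION 3.3** *A block matrix $M$ is $\mu$-nested on $L=L_1\times\dots\times L_K$ if, for $k=1,\dots,K$,*
$$z^T\big(M_{kk}-M_{k,<k}\,(M_{<k,<k})^{L_{<k}}\,M_{<k,k}\big)z\ge\mu\|z\|^2\qquad\forall z\in L_k. \tag{1}$$

A matrix with positive definite symmetric part has positive determinant. Hence, by block elimination, the inequalities (1) up to level $k$ give
$$\det(Z^TM_{\le k,\le k}Z)>0\quad\text{for every basis matrix }Z\text{ of }L_{\le k}. \tag{2}$$
In particular, the next inequality is well defined.

**ASSUMPTION 3.4** *There is $\mu>0$ such that $\nabla t(x)$ is $\mu$-nested on $L(S)$ for every $x\in X$ and every selection $S$.*

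**LEMMA 3.5** *Assumption 3.4 holds in each of the following cases.*

1. *The operator $t$ is hereditary. One may then take for $\mu$ its modulus.*
2. *The operator $t$ is affine and toll-proof, and $\Delta$ is injective on $F$.*

**Proof:** Fix $S$. In both cases we prove (1) by induction on $k$.

In the first case, take $\bar f>0$, $\bar x=\Delta\bar f$ and $\beta=-t(\bar x)$. The point $\bar x$ is relatively interior to $X(S,\bar f)$, whose direction space is $L(S)$. Let $x_k$ vary near $\bar x_k$ within this set. By (2) and the implicit function theorem, the conditions
$$t_j(x)+\beta_j\perp L_j(S),\qquad j<k, \tag{3}$$
have a relatively interior $C^1$ solution $x_{<k}$. By uniqueness, it is the reaction of these classes. Differentiating the strong monotonicity inequality gives (1) at $\bar x$. Such points are dense in $X$, and (1) extends to $X$ by continuity, one level at a time.

In the second case, take $\bar f$ positive exactly on $S$, and $\bar x=\Delta\bar f$. By injectivity, $\sum_{r\notin S}f_r$ is an affine function of $x$ on $X$. We can therefore choose $\beta$ so that, at $\bar x$, the routes of each $S_w$ have equal costs and the other routes of the group cost one unit more.

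The reaction is continuous, by compactness and uniqueness. After a small change of $x_k$ along $L_k(S)$, the lower classes thus still use exactly the routes of $S$. They move along $L_{<k}(S)$ and satisfy (3). This gives (1) with some $\mu_S>0$, and we take the least $\mu_S$. ∎

**REMARK 3.6** The nonlinear costs (20)–(23) of Wynter (2001) satisfy Assumption 3.4. With car flows $\xi$ and $10-\xi$, the only nontrivial condition is
$$4.5\Big(\frac{\xi^2}{36}+\frac{3(10-\xi)^2}{512}\Big)-2.8\Big(\frac{\xi}{9}+\frac{10-\xi}{32}\Big)>0.$$
This convex quadratic has negative discriminant.

## 4 Nested monotonicity under factorable choice models

**DEFINITION 4.1** *A choice model is* factorable *if, at every $u$,*
$$\lambda_{ik}\lambda_{jl}=\lambda_{il}\lambda_{jk}\quad\text{for all distinct }i,j,k,l. \tag{4}$$

Equivalently, at every $u$ there is a positive vector $a$ such that
$$\Lambda=\operatorname{diag}(a)-aa^T/|a|,\qquad |a|=\textstyle\sum_r a_r. \tag{5}$$
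Indeed, (5) clearly implies (4). Conversely, for $n\ge3$, condition (4) makes $m_i=(\lambda_{ij}\lambda_{ik}/\lambda_{jk})^{1/2}$ independent of $j$ and $k$. Then $\lambda_{ij}=m_im_j$, and we take $a=|m|\,m$. The case $n\le2$ is immediate.

Every model on at most three routes is factorable. So is logit with parameter $\theta$, for which $a=\theta p$, with or without route constants such as path-size corrections. More generally, (5) holds for models $p_r=\varphi_r(u_r-\nu(u))$, with $\varphi_r'<0$ and $\nu$ a normalizing scalar. This is the form of the marginal distribution models of Natarajan, Song and Teo (2009).

For a selection $S$, fix a route $r_w\in S_w$ in each group. Let $Z_S$ have the columns $\delta_r-\delta_{r_w}$, for $r\in S_w\setminus\{r_w\}$. Call $S$ *independent* if these columns are linearly independent. Empty determinants equal 1.

**LEMMA 4.2** *Suppose that each $d_w\Lambda_w$ has the form (5), with vector $a_w=(a_r)_{r\in R_w}$. Let $\omega_S=\prod_{r\in S}a_r/\prod_w|a_w|$. Then, for every square matrix $N$ of the order of $\Gamma$,*
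$$\det(I+\Gamma N)=\sum_{S\text{ independent}}\omega_S\det(Z_S^TNZ_S). \tag{6}$$
*If all terms of this sum are positive, then*
$$(I+\Gamma N)^{-1}\Gamma=\sum_{S\text{ independent}}\pi_S\,N^{L(S)}, \tag{7}$$
*where the $\pi_S$ are those terms, normalized to have sum 1.*

**Proof:** Let $E$ be the group-route incidence matrix, and let $Q=\operatorname{diag}(a_r)$ over all routes. Set
$$B(N)=\begin{pmatrix}Q^{-1}+\Delta^TN\Delta&E^T\\-E&0\end{pmatrix}.$$
We have $\det B(0)=\prod_w|a_w|/\prod_ra_r$. The upper left block of $B(0)^{-1}$ is
$$Q-QE^T(EQE^T)^{-1}EQ=\operatorname{diag}(d_w\Lambda_w).$$
Consequently, $\det B(N)=\det B(0)\,\det(I+\Gamma N)$.

Now expand $\det B(N)$ in the diagonal entries of $Q^{-1}$. The coefficient of $\prod_{r\notin S}a_r^{-1}$ is
$$\det\begin{pmatrix}\Delta_S^TN\Delta_S&E_S^T\\-E_S&0\end{pmatrix},$$
where the subscript selects columns. If $S$ misses a group, this matrix has a zero row. Otherwise, subtract the row and column of each $r_w$ from those of the other routes of $S_w$. Expansion along the border then gives $\det(Z_S^TNZ_S)$, which vanishes for every $N$ unless $S$ is independent. This proves (6).

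Replace $N$ by $N+\tau bc^T$ in (6), and differentiate at $\tau=0$. We obtain
$$\det(I+\Gamma N)\;c^T(I+\Gamma N)^{-1}\Gamma b=\sum_S\omega_S\det(Z_S^TNZ_S)\;c^TN^{L(S)}b.$$
Since $b$ and $c$ are arbitrary, (7) follows. ∎

**THEOREM 4.3** *Suppose that Assumption 3.4 holds and that every group uses a factorable model. Then:*

1. *For every $k$ and $x_{\ge k}\in X_{\ge k}$, the equations $x_j=\Phi_j(t_j(x))$, $j<k$, have a unique solution $\rho_{<k}(x_{\ge k})$, which is $C^1$ in $x_{\ge k}$.*
2. *The reduced cost $T_k=t_k(\rho_{<k}(x_{\ge k}),x_{\ge k})$ is strongly monotone in $x_k$, with the same modulus $\mu$.*
3. *The stochastic equilibrium is unique.*

**Proof:** Each of these systems has a solution by Brouwer's theorem. Suppose that uniqueness is known for the classes below $k$, as it is trivially for $k=1$.

At the solution, let $M=\nabla t(x)$ and $N=M_{<k,<k}$, and restrict $\Gamma$ to the classes below $k$. Apply Lemma 4.2 to the groups of these classes. By (2), all terms of (6) are positive, so $I+\Gamma N$ is invertible. The implicit function theorem shows that $\rho_{<k}$ is $C^1$, and that
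$$
\begin{aligned}
\nabla_{x_k}T_k&=M_{kk}-M_{k,<k}(I+\Gamma N)^{-1}\Gamma M_{<k,k}\\
&=\sum_S\pi_S\big(M_{kk}-M_{k,<k}N^{L(S)}M_{<k,k}\big).
\end{aligned}
$$
Complete each $S$ by selecting all routes of the remaining classes. By (1), the quadratic form of every matrix in parentheses is at least $\mu\|z\|^2$ on the direction space of $X_k$. The same holds for their average. Integration along segments gives strong monotonicity.

Finally, let $x_k$ and $x_k'$ both solve $x_k=\Phi_k(T_k(x_k))$, for the same $x_{>k}$. Since $-\Phi_k$ is monotone,
$$\mu\|x_k-x_k'\|^2\le\langle T_k(x_k)-T_k(x_k'),\,x_k-x_k'\rangle\le0.$$
This gives uniqueness for the classes up to $k$. The case $k=K$ is the third assertion. ∎

**REMARK 4.4** For an arbitrary choice model, $\Gamma$ is a positive combination of the matrices $(\delta_r-\delta_s)(\delta_r-\delta_s)^T$. Expansion in principal minors then gives (6) and (7), with other positive weights, and with arbitrary independent sets of route differences in place of selections. Hence Theorem 4.3 holds for *all* choice models if $\nabla t(x)$ is $\mu$-nested on every subspace spanned by differences of routes within groups.

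## 5 Multiple equilibria under the other choice models

Our counterexamples are *car-bus problems*, in which both classes have unit demand. The cars have arc flows $x\in X_1$. The buses choose between two lines, with flow $y$ on the first. Up to constants, the car costs and the cost difference between the lines are
$$Ax+by\qquad\text{and}\qquad\sigma\,(g(x)+\kappa y). \tag{8}$$
Here $\sigma,\kappa>0$, the function $g$ is $C^1$, and $A$ is a nonnegative diagonal matrix that is positive definite on the direction space of $X_1$.

A line can be made to run along any prescribed car arcs. It suffices to subdivide these arcs and join their middle sections by bus-only arcs of constant cost.

**LEMMA 5.1** *Consider a car-bus problem.*

1. *Suppose that $\kappa-\nabla g(x)^TA^Lb\ge\eta>0$ whenever $x$ lies in the relative interior of a face of $X_1$ with direction space $L$. Then the costs are toll-proof.*
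2. *Suppose that, for some vector $v$ of car arc costs,*
$$\kappa<\nabla g(\bar x)^T(I+\Gamma A)^{-1}\Gamma b,\qquad \bar x=\Phi_1(v),\quad\Gamma=-\nabla\Phi_1(v).$$
*Then, for any choice model of the buses, there are a value of $\sigma$ and constants for which the problem has at least three stochastic equilibria.*

**Proof:** For any tolls, the deterministic reaction of the cars solves a strictly convex parametric quadratic program. It is continuous and piecewise affine in $y$. While it lies in the relative interior of a face with direction space $L$, its derivative is $-A^Lb$. The reduced cost difference therefore has slope at least $\sigma\eta$, which proves the first part.

For the second, let $\psi(D)$ be the probability of choosing the first line when the cost difference is $D$. Then $\psi'<0$. Put $\bar y=\psi(0)$, and choose the constants so that, at $(\bar x,\bar y)$, the car costs equal $v$ and the lines have equal costs.

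The stochastic reaction $x(y)$ of the cars is unique by monotonicity. It is $C^1$, since $I+\Gamma A$ is invertible for positive semidefinite $\Gamma$ and $A$. Moreover, $x'(\bar y)=-(I+\Gamma A)^{-1}\Gamma b$. The reduced difference $D(y)$ thus has derivative at $\bar y$ equal to $\sigma$ times a fixed negative number.

For large $\sigma$, the function $y-\psi(D(y))$ vanishes with negative slope at $\bar y$. It is negative at 0 and positive at 1, so it has two more zeros. ∎

For $T\subset\{1,\dots,n\}$, let $H_T$ be the space of zero-sum vectors supported in $T$. Let $H=H_{\{1,\dots,n\}}$, and write $\Gamma^+$ for the pseudoinverse of $\Gamma$.

**LEMMA 5.2** *Let $n\ge4$ and $m,s>0$, and put*
$$c=e_1-e_2,\quad h=e_3-e_4,\quad b=c+h,\quad A=s\operatorname{diag}(1,1,1/m,1/m,1,\dots,1).$$

1. *We have $c^TA^Lb\le2/s$ for every $L=H_T$, and for $L=H_{\{1,3\}}+H_{\{2,4\}}$.*
2. *Let $\Gamma$ be symmetric positive semidefinite with range $H$, and suppose that $c^T\Gamma^+h<0$. Then $m$ and $s$ can be chosen so that $c^T(I+\Gamma A)^{-1}\Gamma b>2/s$.*

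**Proof:** The vector $b$ is orthogonal to $H_{\{1,3\}}+H_{\{2,4\}}$, so that subspace gives the value 0. For $L=H_T$ with $T\neq\emptyset$, let $q_i=s/A_{ii}$. Then
$$s\,c^TA^Lb=\sum_Tq_ic_ib_i-\Big(\sum_Tq_ic_i\Big)\frac{\sum_Tq_ib_i}{\sum_Tq_i}.$$
This equals 2 if $T$ contains both 1 and 2, and 0 if it contains neither. Otherwise it equals 1 plus or minus an average of the numbers $b_i\in[-1,1]$. The first part follows.

For the second, put $P=(A/s)^H$. Then $Pc=c$ and $Pb=c+mh$. For fixed $m$, as $s\to\infty$,
$$(I+\Gamma A)^{-1}\Gamma=(\Gamma^++A)^H=\frac Ps-\frac{P\Gamma^+P}{s^2}+O(s^{-3}).$$
Therefore
$$c^T(I+\Gamma A)^{-1}\Gamma b=\frac2s-\frac{c^T\Gamma^+c+m\,c^T\Gamma^+h}{s^2}+O(s^{-3}).$$
Choose $m$ to make the last numerator negative, and then take $s$ large. ∎

**THEOREM 5.3** *Let $p$ be a choice model on $n$ routes that is not factorable. Let the cars use $p$ on $n$ parallel roads, and let the buses use any choice model on two lines. Then there is a hereditary car-bus problem with at least three stochastic equilibria. Its arc costs are affine, have nonnegative coefficients, and depend only on the flows on the same arc.*

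**Proof:** Take $u$ at which (4) fails, and let $\Gamma=\Lambda(u)$. We claim that $(e_i-e_j)^T\Gamma^+(e_k-e_l)\ne0$ for some distinct $i,j,k,l$.

Otherwise, for any $k\ne l$, the vector $\Gamma^+(e_k-e_l)$ is constant outside $\{k,l\}$. Subtracting that constant gives a vector $z\ne0$, supported in $\{k,l\}$, with $\Gamma z=e_k-e_l$. Thus $\lambda_{ik}z_k+\lambda_{il}z_l=0$ for every $i\notin\{k,l\}$. This implies (4), a contradiction.

Relabel the roads so that $c^T\Gamma^+h<0$. Choose $m$ and $s$ by Lemma 5.2, and then $\kappa$ with
$$2/s<\kappa<c^T(I+\Gamma A)^{-1}\Gamma b. \tag{9}$$
Let the first line use roads 1 and 3, and the second roads 2 and 4. Give the cars the cost $A_{ii}x_i+y_i$ on road $i$. Give the buses the cost $\sigma(x_i+\kappa y_i/2)$ on roads 1 and 2, and constant costs elsewhere. This is (8) with $g(x)=c^Tx$.

After any freezing of car flows, every face of their feasible set still has a direction space $H_T$. The proof of Lemma 5.1(1) therefore applies to all these sets with $\eta=\kappa-2/s$, and the costs are hereditary. Lemma 5.1(2) gives three equilibria. Adding a large common constant to the costs of all roads changes no choice and makes the constant terms nonnegative. ∎

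We next identify the factorable members of the usual families. In a random utility model, a driver chooses the route that minimizes $u_r+\varepsilon_r$.

**THEOREM 5.4** *Let $n\ge4$.*

1. *If the errors are i.i.d. with a bounded, positive, continuous density, then the model is factorable if and only if it is logit.*
2. *If the errors are jointly Gaussian with nonsingular covariance, then the model is not factorable.*

**Proof:** In the first case, let $\bar G$ be the survival function of the errors and $\chi=-\bar G'/\bar G$ their hazard rate. Differentiation under the integral gives
$$\lambda_{rs}(u)=\int\chi(z-u_r)\,\chi(z-u_s)\prod_l\bar G(z-u_l)\,dz.$$
Take $u_1=u_2=0$ and $u_3=u_4=-\tau$. The identity $\lambda_{12}\lambda_{34}=\lambda_{13}\lambda_{24}$ is then the equality case of the Cauchy–Schwarz inequality. Hence $\chi(z+\tau)/\chi(z)$ is independent of $z$, for every $\tau$.

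By continuity, $\chi(z)=Ce^{\theta z}$. Since $\int_{-\infty}^0\chi=-\ln\bar G(0)$ is finite, $\theta>0$. Thus $\bar G(z)=\exp(-Ce^{\theta z}/\theta)$, which gives logit. The converse was noted in section 4.

In the second case, suppose that (4) holds, and absorb the means into $u$. The derivative $\lambda_{rs}$ is the density of a tie between $r$ and $s$, multiplied by the conditional probability that all other routes are worse. Letting $u_5,\dots,u_n\to\infty$, we may therefore assume that $n=4$.

Work in $\mathbb R^4/\mathbb R\mathbf 1$, with the inner product in which the error is standard Gaussian. There $\sum_ie_i=0$, and any three of the $e_i$ form a basis. Let $C_{kl}$ be the cone generated by $e_k$ and $e_l$, and let $\Pi_{kl}$ be the projection onto it.

Routes $r$ and $s$ tie for the minimum exactly on $C_{kl}$, where $\{k,l\}$ is the complementary pair. Hence $\lambda_{rs}(u)$ is a positive constant times $\int_{C_{kl}}e^{-\|z-u\|^2/2}dz$. Laplace's principle gives
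$$\lim_{\tau\to\infty}\tau^{-2}\ln\lambda_{rs}(\tau u)=-\tfrac12\operatorname{dist}(u,C_{kl})^2.$$
By (4), the sum of the squared distances to two complementary cones is the same for all three pairings. Taking gradients yields
$$\Pi_{12}+\Pi_{34}=\Pi_{13}+\Pi_{24}=\Pi_{14}+\Pi_{23}. \tag{10}$$

At $e_1$, this says that $\Pi_{34}e_1=\Pi_{24}e_1=\Pi_{23}e_1$. These three cones have only 0 in common, so $\langle e_1,e_j\rangle\le0$ for $j\ne1$. By symmetry, $\langle e_i,e_j\rangle\le0$ for all $i\ne j$. Since $\sum_ie_i=0$, we may assume that $\langle e_1,e_2\rangle<0$.

Choose $\alpha>0$ so that $u=e_1+\alpha e_2$ is orthogonal to $e_2$. Then $\Pi_{34}u=\Pi_{24}u=0$ and $\Pi_{12}u=u$. By (10), $u\in C_{13}$, contrary to the independence of $e_1,e_2,e_3$. ∎

## 6 The role of frozen flows

For logit, one may hope that toll-proof costs suffice. With affine costs, this depends on the network.

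Consider a two-terminal acyclic network in which every arc lies on an origin-destination path, and all such paths are routes. Cut it into *pieces* at the nodes common to all routes. Call the network *series-independent* if the routes of each piece have linearly independent incidence vectors. Parallel arcs, the directed Wheatstone network and their series compositions are examples.

**THEOREM 6.1**

1. *Suppose that each class is a single group using logit on a series-independent network. If $t$ is affine and toll-proof, then the conclusions of Theorem 4.3 hold for some $\mu>0$.*
2. *Suppose that the cars use logit on a two-terminal acyclic network that is not series-independent. Then, for any choice model of the buses, some toll-proof car-bus problem has at least three stochastic equilibria. Its arc costs have the form stated in Theorem 5.3.*

**Proof:** Under logit, the choices in successive pieces are independent logit choices. Treating each piece as a separate group changes neither $X$ nor $\Phi$, and makes $\Delta$ injective. The first part follows from Lemma 3.5(2) and Theorem 4.3.

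For the second part, take a piece whose routes are dependent. It contains a directed path, possibly of length zero, from a node of in-degree at least 2 to a node of out-degree at least 2, degrees being taken within the piece. Otherwise, the arc following the last branching node of any route would belong to no other route, and the routes would be independent.

Take a shortest such path, from $i$ to $j$. By minimality, a route meeting this path traverses all of it. Some route avoids it, since it is interior to the piece. Label two arcs entering $i$ by 1 and 3, and two arcs leaving $j$ by 2 and 4. Let $U$ consist of the other arcs entering $i$ or leaving $j$.

For an arc vector $z$, put $Jz=(z_1,-z_2,z_3,-z_4)$. If $z$ is a circulation vanishing on $U$, then $Jz\in H$. We use the notation of Lemma 5.2 with $n=4$.

*The logit reaction.* Close the arcs of $U$ temporarily. Choose arc costs so that each of the four combinations of a labeled entering arc and a labeled leaving arc has probability $1/16$. This is possible because the logit weight of a combination is a product of two adjustable factors, and some route avoids $i$.

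For logit, $\Gamma$ is $\theta$ times the covariance matrix of the incidence vector of the chosen route. The matrix $\Gamma_0=J\Gamma J^T$ therefore has range $H$. Its eigenvalues are $\theta/8$ on $e_1-e_3$ and $e_2-e_4$, and $3\theta/16$ on $b$. It follows that
$$c^T\Gamma_0^+h=\frac{16}{3\theta}-\frac8\theta<0.$$
Choose $A$ and $\kappa$ satisfying (9) for $\Gamma_0$.

Extend $A$ to a diagonal matrix $\tilde A$ on all arcs, with slope $\ell$ on $U$ and slope $\nu$ on the remaining unlabeled arcs. Let the first bus line use the four labeled arcs, and let the second use no car arc. Each unit of buses adds 1 to the car cost of the arcs it uses, and the bus cost on arcs 1 and 2 is $\sigma(x_a+\kappa y/2)$. This is (8), with data
$$\tilde A,\qquad\tilde b=J^Tb,\qquad g(x)=\tilde c^Tx,\qquad\tilde c=J^Tc.$$

While $U$ is closed, the quantity
$$\tilde c^T(I+\Gamma\tilde A)^{-1}\Gamma\tilde b \tag{11}$$
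does not depend on $\ell$. As $\nu\to0$, it tends to $c^T(I+\Gamma_0A)^{-1}\Gamma_0b$, which exceeds $\kappa$.

*The deterministic reaction.* Now allow all arcs. The direction space $L$ of a face of $X_1$ consists of the circulations supported in some union of routes. Let $T$ be the set of labeled arcs in this union, and put
$$L_0=\{Jz:z\in L,\ z_U=0\}\subset H_T.$$
If $T$ contains 1 and 3, the difference of two route prefixes shows that $e_1-e_3\in L_0$. Suffixes give the same conclusion for 2 and 4. Hence $L_0$ contains $H_{T\cap\{1,3\}}+H_{T\cap\{2,4\}}$, which has codimension at most one in $H_T$. So $L_0$ is one of these two spaces, and both are covered by Lemma 5.2(1).

Apply the formula $q^T\tilde A^Lq=\max_{z\in L}(2q^Tz-z^T\tilde Az)$ to $q=\tilde b\pm\tilde c$. It gives
$$\lim_{\nu\to0}\ \lim_{\ell\to\infty}\ \tilde c^T\tilde A^L\tilde b=c^TA^{L_0}b\le2/s<\kappa.$$

There are finitely many faces. We can thus fix a small $\nu>0$, and then a large $\ell$, so that (11) exceeds $\kappa$ and $\tilde c^T\tilde A^L\tilde b<\kappa$ on every face. Reopen $U$ in the logit model, with costs so high that (11) still exceeds $\kappa$. Both parts of Lemma 5.1 now apply. Finally, the constants can be made nonnegative by adding node potential differences, class by class. ∎

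With nonlinear costs, the requirement on frozen flows cannot be dropped even on parallel roads.

**PROPOSITION 6.2** *There is a toll-proof car-bus problem with quadratic costs, and cars on three parallel roads, that has at least three logit equilibria.*

**Proof:** Let the first line use all three roads, and the second none. In (8), take
$$A=\operatorname{diag}(1,1,0),\qquad b=e_1,\qquad g(x)=x_1-\tfrac12x_1^2+\tfrac12x_2^2+x_3,\qquad\kappa=1/200.$$
The quantity $\nabla g(x)^TA^{H_T}b$ equals $x_3/2$ for $T=\{1,2\}$. It equals $-x_1$ for $T=\{1,3\}$ and $T=\{1,2,3\}$, and 0 otherwise. It is thus nonpositive on the corresponding face in every case, and Lemma 5.1(1) applies.

For logit with $\theta=1$, at $\bar x=(1/4,1/2,1/4)$, we have
$$(I+\Gamma A)^{-1}\Gamma b=(7,-4,-3)/47.$$
Its product with $\nabla g(\bar x)$ is $1/188>\kappa$, so Lemma 5.1(2) applies. ∎

## 7 An algorithm for the stochastic multimodal problem

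Theorem 4.3 allows the decomposition in Wynter's Mixed descent method to be retained. We combine it with the averaging of costs (see Cantarella 1997). For two classes, step 3 below is a single-class stochastic assignment.

**Mixed averaging method**

1. Choose an arc cost vector $v^0$ for class $K$ and a step $\eta\in(0,1]$. Set $i=0$.
2. Load class $K$: set $y^i=\Phi_K(v^i)$.
3. Compute the stochastic equilibrium $\rho_{<K}(y^i)$ of the other classes, and the costs $T_K(y^i)$.
4. Set $v^{i+1}=(1-\eta)v^i+\eta T_K(y^i)$, increase $i$, and return to step 2.

**THEOREM 7.1** *Under the hypotheses of Theorem 4.3, and with step 3 solved exactly, the flows $(\rho_{<K}(y^i),y^i)$ converge linearly to the stochastic equilibrium for every sufficiently small $\eta$.*

**Proof:** Let $y^*$ be the equilibrium flow of class $K$, and $v^*=T_K(y^*)$. Let $\ell$ be a Lipschitz constant of $T_K$, and let $\Pi$ be the orthogonal projection onto the direction space of $X_K$.

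The iterates remain in the compact convex hull of $v^0$ and $T_K(X_K)$. On this set, $\gamma_0\Pi\preceq-\nabla\Phi_K\preceq\gamma_1\Pi$ for some $0<\gamma_0\le\gamma_1$.

Since $\nabla\Phi_K$ is symmetric, there is a function $V$ with $\nabla V=y^*-\Phi_K$ and $V(v^*)=0$. For an iterate $v$, put $y=\Phi_K(v)$ and $e=\|\Pi(v-v^*)\|$. Then
$$\tfrac12\gamma_0e^2\le V(v)\le\tfrac12\gamma_1e^2,\qquad\|\Pi(T_K(y)-v)\|\le(1+\ell\gamma_1)e.$$
By the monotonicity of $T_K$,
$$\langle\nabla V(v),T_K(y)-v\rangle\le\langle y-y^*,v-v^*\rangle\le-\gamma_0e^2.$$
One iteration therefore changes $V$ by at most
$$-\eta\gamma_0e^2+\tfrac12\eta^2\gamma_1(1+\ell\gamma_1)^2e^2.$$
For $\eta\le\gamma_0/(\gamma_1(1+\ell\gamma_1)^2)$, this gives $V(v^{i+1})\le(1-\eta\gamma_0/\gamma_1)V(v^i)$. The result follows, since $\|y-y^*\|\le\gamma_1e$ and $\rho_{<K}$ is Lipschitz. ∎

## 8 Conclusions

With monotone costs, the distribution of perception errors has no bearing on uniqueness. With hereditary nested monotone costs, uniqueness is guaranteed by the factorable models and by no others. For those models the modulus of every level is preserved, and the problem can still be solved class by class. For probit on four or more routes, a stronger condition on the costs is needed, such as that of Remark 4.4.

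Theorem 6.1 treats one origin-destination pair per class. A natural next step is to find the corresponding networks when several groups of the same class share arcs.
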